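# The Limits of Distribution-Free Debiasing of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Students who receive good grades tend to rate their courses generously. Wang, Stelmakh, Wei and Shah model this effect as a bias that obeys a known partial ordering. Without noise, they show that an order-constrained least-squares estimator is consistent for Gaussian bias and a fixed number of courses, and they expect similar guarantees for other distributions. We determine how far this result extends. With $d$ courses and $n$ students per course, the worst-case risk of their estimator, over all partial orderings and all bias distributions of variance $\sigma^2$, is of order $\sigma^2\min\{1,(d/n)^{1/3}\}$. The lower bound uses only pass/fail grades, and holds even if the regularization is tuned with knowledge of the truth. We then show that every method needs some restriction on $d$. Once $d\ge n^{5+\epsilon}$, there is an assignment of four letter grades under which no estimator asymptotically improves on the worst-case guarantee $\sigma^2$ of the sample mean. In contrast, a known bias distribution permits risk $\sigma^2/n$ for every $d$.

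## 1 Introduction

A university that compares instructors by their student ratings has to account for the grades those instructors gave. A conference that asks authors to rate their reviews faces the same difficulty with paper decisions. In both cases the organizer knows the direction of the bias, but not its size or its distribution.

Wang, Stelmakh, Wei and Shah [1] encode this directional knowledge as a partial ordering, and propose an estimator that uses nothing else. Their basic guarantee [1, Theorem 5] is consistency in the absence of noise. It assumes Gaussian bias, a fixed number of courses, and one of three types of orderings. They speculate that other well-behaved distributions admit similar guarantees, and they list general orderings, finite samples and the regime $d\gg n$ as open problems. The last regime is a natural one, since a university has many more courses than a course has students.

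We show that these extensions are in tension. The Gaussian assumption can be dropped, or the number of courses can be made arbitrary, but no estimator allows both at once.

### 1.1 Our contributions

We work in the noiseless model of [1] with an unknown bias distribution (Section 2).

First, we find the worst-case risk of the estimator of [1] up to universal constants (Theorem 3). Over distributions supported within $L$ standard deviations of their mean, where $L=\infty$ is allowed, it is
$$\sigma^2\min\Big\{1,\ (d/n)^{1/3},\ L\,(d/n)^{1/2}\Big\}.$$
The upper bound holds for every partial ordering, and allows atoms, gaps in the support and heavy tails. The lower bound holds simultaneously for all amounts of regularization. Hence the estimator is consistent uniformly over distributions and orderings exactly when $d=o(n)$. For fixed $d$ and finite $L$, its worst-case rate $n^{-1/2}$ is the best possible for any estimator (Proposition 4).

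Second, we prove an impossibility result for all estimators (Theorem 5). When $d\ge n^{5+\epsilon}$, the minimax risk under a suitable four-grade ordering is asymptotically that of making no correction, including the constant.

### 1.2 Related work

On correcting outcome-induced bias, the closest work is [1]. Apart from a two-course example with uniform bias, its guarantees concern Gaussian bias or Gaussian noise with $d$ fixed. We know of no earlier distribution-free rate or lower bound for this model. Other distortions of ratings, such as miscalibration [2] and sequential bias [3], have been studied under different models.

Among statistical models, the problem resembles partially linear isotonic regression [4, 5], where the linear part has fixed dimension and a random design. Here the dimension grows and the design is arbitrary. Our second lower bound embeds the problem of estimating the endpoint of a distribution from noisy samples [6]. Our model has no noise, so the construction has to create it from the bias of other students.

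As for techniques, Lemma 6 is an application of the FKG inequality in the form of [7]; its use for linear extensions goes back to Shepp [8]. Lemma 7 adapts the fact that a log-concave density on $\mathbb R^d$ is typically within a factor $e^{O(d)}$ of its maximum [9, Corollary 4.5]. Proposition 2(b) is a constrained form of a standard bound on the distance to the mode [10, Proposition 1]. Theorem 5 uses moment matching, in the manner of [11].

## 2 Problem formulation

There are $d\ge2$ courses with $n$ students each. We write $N=dn$, and call a pair $v=(i,j)\in[d]\times[n]$ an element. The ratings are
$$y_{ij}=x_i^*+b_{ij},\tag{1}$$
where $x^*\in\mathbb R^d$ holds the unknown qualities. The matrices $Y$ and $B$ collect the ratings and the biases.

A known partial ordering $\mathcal O$ requires $b_v\le b_{v'}$ whenever $v\prec v'$. Let $\mathcal C$ be the cone of matrices that satisfy these constraints. In a *group ordering*, each element has a grade, and $v\prec v'$ exactly when $v$ has the lower grade.

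The bias is generated as in assumption (A2) of [1], with the Gaussian replaced by a distribution $F$ of mean zero and variance $\sigma^2\in(0,\infty)$. That is, $N$ independent draws from $F$ are arranged along a uniformly random total ordering consistent with $\mathcal O$. Let $\mathcal D_L$ be the class of such distributions that are supported in $[-L\sigma,L\sigma]$. The class $\mathcal D_\infty$ contains all of them.

We identify a vector $u\in\mathbb R^d$ with the matrix $u\mathbf 1^T$. We use the normalized inner product $\langle A,A'\rangle=\frac1N\sum_vA_vA'_v$ and its norm $\|\cdot\|$. Thus $\|\widehat x-x^*\|^2=\frac1d\sum_i(\widehat x_i-x_i^*)^2$ is the loss used in [1].

**Goal.** An estimator sees $Y$ and $\mathcal O$, but not $F$. We study its normalized worst-case risk
$$R_L(\widehat x,\mathcal O)=\sup_{F\in\mathcal D_L,\ x^*\in\mathbb R^d}\frac{\mathbb E\|\widehat x-x^*\|^2}{\sigma^2}.$$
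Let $\bar y,\bar b\in\mathbb R^d$ be the vectors of course means. The sample mean $\bar y$ has $R_\infty\le1$, because $\mathbb E\|\bar b\|^2\le\mathbb E\|B\|^2=\sigma^2$.

## 3 The estimator

For $\lambda\ge0$, the estimator of [1] is
$$\widehat x^{(\lambda)}\in\arg\min_{x\in\mathbb R^d}\ \min_{B'\in\mathcal C}\ \|Y-x-B'\|^2+\lambda\|B'\|^2,\tag{2}$$
with ties broken by the smallest $\|B'\|$. At $\lambda=\infty$ it is the sample mean. Write $\widehat u^{(\lambda)}=\widehat x^{(\lambda)}-x^*$ for its error, and define the convex set of *feasible shifts*
$$\mathcal K(B)=\{u\in\mathbb R^d:B-u\in\mathcal C\}=\{u:\ u_{v'}-u_v\le b_{v'}-b_v\text{ whenever }v\prec v'\}.$$

**Lemma 1.** *The error $\widehat u^{(0)}$ is the projection of $\bar b$ onto $\mathcal K(B)$, and $\|\widehat u^{(0)}\|^2\le\langle\bar b,\widehat u^{(0)}\rangle$. For every $\lambda\in[0,\infty]$ and $u\in\mathcal K(B)$,*
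$$2\|\bar b\|\,\|\widehat u^{(\lambda)}\|\ \ge\ \|\bar b\|^2-\|\bar b-u\|^2.\tag{3}$$

The proof is in Appendix A.7. The following example shows why $d/n$ is the relevant ratio.

**A pass/fail example.** Let $d$ be even. Half of the courses pass every student, and the others fail every student. Let $F$ be uniform on $\{-1,1\}$. The number of positive biases fluctuates by about $\sqrt N$. It therefore lies in $[N/2-d/4,\,N/2]$ with probability of order $\min\{1,\sqrt{d/n}\}$.

On this event all failing students have bias $-1$, and at least $d/4$ courses have bias identically $1$. The indicator of those courses is a feasible shift. Then (3) gives $\|\widehat u^{(\lambda)}\|\ge1/8$ for every $\lambda$. So a single fixed distribution defeats the estimator once $d$ is of order $n$.

## 4 Theoretical guarantees

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. All proofs are in Appendix A.

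### 4.1 The number of courses is harmless when the distribution is known

We start with two benchmarks, which follow quickly from known inequalities.

**Proposition 2.** *Consider any $d$, $n$ and partial ordering.*

*(a) For every $F$, the estimator $\bar y-\mathbb E\bar b$, which uses knowledge of $F$, has risk at most $\sigma^2/n$.*

*(b) If $F$ is Gaussian, then $\widehat x^{(0)}$ has risk at most $\sigma^2/n$.*

### 4.2 $\lambda=0$ is distribution-free exactly when $d=o(n)$

**Theorem 3.** *Let $d\ge2$, $n\ge1$ and $L\in[3,\infty]$, and put*
$$\psi=\min\big\{1,\ (d/n)^{1/3},\ L(d/n)^{1/2}\big\}.$$

*(a) Every partial ordering satisfies $R_L(\widehat x^{(0)},\mathcal O)\le C\psi$.*

*(b) There are a group ordering with two groups and a distribution $F\in\mathcal D_L$ such that, for every $x^*$,*
$$\mathbb E\inf_{\lambda\in[0,\infty]}\|\widehat x^{(\lambda)}-x^*\|^2\ \ge\ c\,\sigma^2\psi.$$

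Part (a) extends [1, Theorem 5] to all orderings, all distributions of finite variance and all $d=o(n)$. Part (b) shows that the rate cannot be improved by any rule for choosing $\lambda$ in (2). This includes cross-validation followed by refitting, as in the experiments of [1].

The cube root arises as follows. Suppose that half of the courses pass a fraction $p$ of their students, and that passing adds about one unit of bias. Then $\sigma^2$ is of order $p$, and these courses have mean bias of order $p$. The rank at which $F$ has a jump is uncertain by $\sqrt{Np}$. A jump lying within about $d$ ranks of the pass mark leaves many courses free to move. We place $1/p$ jumps of size $p$ in the uncertain range, which produces normalized risk of order $\min\{p,\,d/\sqrt{Np}\}$. This is largest at $p=(d/n)^{1/3}$.

For bounded distributions and fixed $d$, no other estimator has a better worst-case rate.

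**Proposition 4.** *For all $d\ge2$ and $n\ge 1$, there is a group ordering with two groups such that every estimator has $R_3(\widehat x,\mathcal O)\ge c/\sqrt{dn}$.*

### 4.3 No estimator is distribution-free when $d\ge n^{5+\epsilon}$

In the pass/fail example, a few courses typically contain both values of the bias. Another estimator could read the size of the jump from those courses and correct the rest. The next result shows that this information can be hidden as well.

**Theorem 5.** *Fix $\epsilon>0$. Consider any sequence of pairs $(d,n)$ with $n\ge2$, $d\ge n^{5+\epsilon}$ and $d\to\infty$. There are group orderings $\mathcal O_{d,n}$ with four groups such that*
$$\inf_{\widehat x}R_\infty(\widehat x,\mathcal O_{d,n})\longrightarrow1.$$

In the construction, nearly half of the courses give only grade 2, and nearly half give only grade 4. To compare them, one must know how much the bias rises across grade 3. Each student with grade 3 sits in a separate "probe" course, whose other students have grade 1. The bias in grade 1 is widely spread, so a probe gives only a noisy reading of its grade-3 bias. The probes together reveal a few moments of this bias, and those moments do not determine its upper endpoint.

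## 5 Discussion

A partial ordering suffices to remove bias of any shape when classes are large compared with the number of courses. With polynomially many more courses, some knowledge of the shape becomes necessary, even without noise.

**Open problems.** Theorem 3 settles the threshold for the estimator (2). For arbitrary estimators, our results place the threshold between $d\approx n$ and $d\approx n^5$, and we have not determined its exponent. We also do not know the minimax rate for fixed $d$ and $L=\infty$, which lies between $n^{-1/2}$ and $n^{-1/3}$ for the worst ordering.

**Limitations.** Our upper bounds concern the noiseless model and $\lambda=0$. They do not analyze cross-validation. The distributions in Theorem 5 are unbounded and depend on $(d,n)$. That theorem therefore rules out uniform guarantees, but leaves room for guarantees over smaller classes such as log-concave distributions.

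## References

[1] J. Wang, I. Stelmakh, Y. Wei and N. B. Shah. Debiasing evaluations that are biased by evaluations. arXiv:2012.00714, 2020. Journal version: *JMLR* 25(315), 2024. Our descriptions and numbering follow the arXiv version.

[2] J. Wang and N. B. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. arXiv:1806.05085.

[3] J. Wang and A. Pananjady. Modeling and correcting bias in sequential evaluation. arXiv:2205.01607.

[4] J. Huang. A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* 107, 2002.

[5] G. Cheng. Semiparametric additive isotonic regression. *J. Statist. Plann. Inference* 139, 2009.

[6] A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68, 2004.

[7] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.

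[8] L. A. Shepp. The FKG inequality and some monotonicity properties of partial orders. *SIAM J. Algebraic Discrete Methods* 1, 1980.

[9] M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. arXiv:1508.04093.

[10] A. Durmus and É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. arXiv:1605.01559.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

# Appendix

## A Proofs

### A.1 Notation

Let $\xi$ be uniform on $\mathcal C\cap[0,1]^N$. The total orderings consistent with $\mathcal O$ divide this polytope into congruent simplices. Hence the ordering of the entries of $\xi$ is uniform among them. It is independent of the sorted values $\xi_{(1)}<\dots<\xi_{(N)}$, which are the order statistics of $N$ independent uniform variables.

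We may therefore take $b_v=T(\xi_v)$, where $T$ is the quantile function of $F$. Any symmetric function of the entries of $B$ has the same law as for an i.i.d. sample.

We write $\operatorname{clip}(z,t)$ for the point of $[-t,t]$ closest to $z$, and $|u|_0$ for the number of nonzero coordinates of $u\in\mathbb R^d$.

### A.2 Preliminaries

The following lemmas hold for every partial ordering. They are proved in Appendix A.7.

**Lemma 6.** *We have $\mathbb E\|\bar b-\mathbb E\bar b\|^2\le\sigma^2/n$.*

The next lemma says that shifting a few courses cannot greatly increase a log-concave likelihood.

**Lemma 7.** *Let $V:\mathbb R\to\mathbb R$ be convex with $e^{-V}$ integrable. Let $Z$ have density proportional to $\exp(-\sum_vV(z_v))$ on $\mathcal C$. For $\gamma\ge0$, the nonnegative random variable*
$$D_\gamma(Z)=\sup_{u\in\mathcal K(Z)}\Big\{\sum_v\big[V(z_v)-V(z_v-u_v)\big]-2\gamma|u|_0\Big\}$$
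*satisfies $\mathbb ED_\gamma(Z)\le4de^{-\gamma}$.*

The last lemma smooths the jumps of $T$ by averaging over $O(\log N)$ order statistics.

**Lemma 8.** *There are a sigma-field $\mathcal G$, an event $E$ independent of $\mathcal G$ with $\mathbb P(E)\ge c$, and a universal constant $C_0$ with the following property. On $E$, whenever $v\prec v'$,*
$$\mathbb E[b_{v'}-b_v\mid\mathcal G]\le C_0\sigma\sqrt N\int_{\xi_v}^{\xi_{v'}}\frac{d\theta}{\min\{\theta,1-\theta\}}.$$

### A.3 Proof of Proposition 2

Part (a) is Lemma 6. For part (b), condition on $B-\bar b$. Then $\bar b$ has density proportional to $e^{-W}$, with $W(m)=N\|m\|^2/(2\sigma^2)$, on the convex set $S=\{m\in\mathbb R^d:B-\bar b+m\in\mathcal C\}$. By Lemma 1, $\widehat u^{(0)}=\bar b-m_*$, where $m_*$ is the point of $S$ of smallest norm.

For $0<t\le1$, the set $m_*+t(S-m_*)$ lies in $S$. Thus
$$t^d\int_Se^{-W(m_*+t(m-m_*))}\,dm\le\int_Se^{-W(m)}\,dm,$$
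with equality at $t=1$. Differentiating at $t=1$ gives $(N/\sigma^2)\,\mathbb E\langle\bar b,\bar b-m_*\rangle\le d$. Since $\langle m_*,\bar b-m_*\rangle\ge0$, we obtain $\mathbb E\|\bar b-m_*\|^2\le\sigma^2/n$. ∎

### A.4 Proof of Theorem 3

Write $\rho=d/n$.

#### A.4.1 Proof of part (a)

By scaling, assume $\sigma=1$. Let $\widehat u=\widehat u^{(0)}$ and $R^2=\mathbb E\|\widehat u\|^2$. Lemma 1 gives $R\le1$, so we may assume $\psi<1$. There are two cases:

- **Case I:** $\psi=\rho^{1/3}$.
- **Case II:** $\psi=L\sqrt\rho$, and all biases lie in $[-L,L]$.

In both cases $\psi\ge1/n$.

**Step 1: Smoothing the error.** Take $\mathcal G$ and $E$ from Lemma 8. Put $u=\mathbb E[\widehat u\mid\mathcal G]$ and $\kappa=C_0\sqrt N$. Then $u$ is independent of $E$, and $\mathbb E\|u\|^2\le R^2$. Since $\widehat u\in\mathcal K(B)$, on $E$ we have
$$u_{v'}-u_v\le\kappa\int_{\xi_v}^{\xi_{v'}}\frac{d\theta}{\min\{\theta,1-\theta\}}\qquad\text{whenever }v\prec v'.\tag{4}$$
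Lemma 1, Lemma 6 and the Cauchy–Schwarz inequality give
$$R^2\le\mathbb E\langle\mathbb E\bar b,\widehat u\rangle+\frac R{\sqrt n}
=\mathbb E\big[\langle\mathbb E\bar b,u\rangle\mid E\big]+\frac R{\sqrt n}
\le\mathbb E\big[\langle B,u\rangle\mid E\big]+\frac{CR}{\sqrt n}.$$
We will find a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C\psi$ such that
$$\langle B,u\rangle\le\tfrac12\|u\|^2+\Xi\qquad\text{on }E.\tag{5}$$
Since $\mathbb P(E)\ge c$, this yields $R^2\le R^2/2+C\psi+CR/\sqrt n$, and hence $R^2\le C\psi$. It remains to prove (5).

**Step 2: Decomposing the bias and the shift.** For each level $s\in\mathbb R$, define
$$p(s)=F((s,\infty)),\qquad r(s)=p(s)(1-p(s)),\qquad\chi^s_v=\mathbf 1\{b_v>s\}-p(s).$$
Since $F$ has mean zero and variance one,
$$B=\int_{\mathbb R}\chi^s\,ds,\qquad\int_{\mathbb R}|s|\,r(s)\,ds\le\tfrac12.\tag{6}$$

Let $t_j=2^j\sqrt\psi$ for $j\ge0$. Write $u=\sum_jw^j$, where
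$$w^0=\operatorname{clip}(u,t_0),\qquad w^j=\operatorname{clip}(u,t_j)-\operatorname{clip}(u,t_{j-1})\quad(j\ge1).$$
The entries of $w^j$ are at most $t_j$ in absolute value. Each $w^j$ is a nondecreasing 1-Lipschitz function of $u$, applied entrywise, so it also satisfies (4).

Let $a_j=|w^j|_0/d$. For $j\ge1$, $w_i^j\ne0$ requires $|u_i|>t_j/2$. Summing a geometric series gives
$$\sum_jt_j^2a_j\le\psi+6\|u\|^2.\tag{7}$$

Set $\epsilon_0=1/144$, $M=\psi\sqrt N$ and $M_j=2^j\psi/\sqrt\rho$. We treat the levels $|s|\le M$ in Step 3 and the others in Step 4.

**Step 3: Bounding the levels $|s|\le M$.** For each $j$, we split $\int_{|s|\le M}\langle\chi^s,w^j\rangle\,ds$ into three ranges.

*Low levels, $|s|\le\epsilon_0t_j$.* Since $|\chi_v^s|\le1$, these contribute at most $2\epsilon_0t_j^2a_j$.

*Middle levels, $\epsilon_0t_j<|s|\le M_j$.* Fix $s$ and write $p=p(s)$. We may assume $0<p<1$, as otherwise $\chi^s=0$ almost surely. Let
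$$V(z)=(1-p)\max\{z,0\}+p\max\{-z,0\},$$
and let $Q$ be the quantile function of the density $p(1-p)e^{-V}$. The matrix $Z^s$ with entries $z_v=Q(\xi_v)$ has the law in Lemma 7, and $\chi^s_v=\mathbf 1\{z_v>0\}-p$ almost surely. Moreover,
$$Q'(\theta)=\frac1{\min\{p\theta,(1-p)(1-\theta)\}}\ge\frac1{\min\{\theta,1-\theta\}}.$$
By (4), $w^j/\kappa\in\mathcal K(Z^s)$ on $E$.

The function $V$ is linear on each side of zero, and its two slopes differ by one. So for $|h|\le t$,
$$V(z)-V(z-h)\ge h\big(\mathbf 1\{z>0\}-p\big)-t\,\mathbf 1\{|z|\le t\}.$$
Apply this with $h=w^j_v/\kappa$ and $t=t_j/\kappa$, and sum over $v$. Using $\kappa d/N=C_0\sqrt\rho$ and choosing $\gamma_j=\epsilon_02^j/C_0$, we get
$$\langle\chi^s,w^j\rangle\le2C_0\sqrt\rho\,\gamma_ja_j+C_0\sqrt\rho\,\frac{D_{\gamma_j}(Z^s)}d+\frac{t_j}N\#\{v:|z_v|\le t_j/\kappa\}.\tag{8}$$

The middle levels have total length at most $2M_j$. The first term of (8) therefore integrates to at most $4\epsilon_0t_j^2a_j$. By Lemma 7, the second term, integrated and summed over $j$, has expectation at most
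$$8C_0\psi\sum_j2^je^{-\epsilon_02^j/C_0}\le C\psi.$$
The density $p(1-p)e^{-V}$ is at most $r(s)$, so the third term has expectation at most $2t_j^2r(s)/\kappa$. By (6), its total expectation is at most
$$\frac2\kappa\int_{|s|\le M}r(s)\sum_{j:\ \epsilon_0t_j<|s|}t_j^2\ ds\le\frac C\kappa\int_{|s|\le M}s^2r(s)\,ds\le\frac{CM}\kappa\le C\psi.$$

*The remaining levels, which have $|s|>M_j$.* In Case II we have $M_j\ge L$, and these levels contribute nothing. In Case I we have $M_j=t_j/\psi$. We bound $\langle\chi^s,w^j\rangle$ by $\frac{t_j}N\sum_v|\chi_v^s|$, which has expectation $2t_jr(s)$. The total expectation is at most
$$\int2r(s)\sum_{j:\ t_j<\psi|s|}t_j\ ds\le4\psi\int|s|r(s)\,ds\le2\psi.$$

By (7), the terms involving $a_j$ sum to at most $6\epsilon_0(\psi+6\|u\|^2)\le\psi+\frac14\|u\|^2$. All the other upper bounds are nonnegative, with total expectation at most $C\psi$.

**Step 4: Bounding the levels $|s|>M$.** In Case II we have $M=Ld$, and these levels contribute nothing. In Case I, put $e_v=b_v-\operatorname{clip}(b_v,M)$. Let $\bar e$ be its vector of course means, and let $e_0=\int(b-\operatorname{clip}(b,M))\,dF(b)$. The contribution is
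$$\langle\bar e-e_0\mathbf 1,u\rangle\le\tfrac14\|u\|^2+2\|\bar e\|^2+2e_0^2.$$
Here $e_0^2\le M^{-2}\le\psi$, because $\psi^3N=d^2$.

Let $J$ be the number of nonzero entries of $e$. By Cauchy–Schwarz, $\|\bar e\|^2\le J\|e\|^2/n$. The right side is symmetric in the entries of $B$, so we can evaluate it on an i.i.d. sample. Chebyshev's inequality gives
$$\mathbb E\|\bar e\|^2\le\frac{1+N/M^2}n\le\frac2{n\psi^2}\le\psi.$$
Adding Steps 3 and 4 proves (5). ∎

#### A.4.2 Proof of part (b)

**Step 1: Constructing the instance.** Set
$$h=\lfloor d/2\rfloor,\quad p_*=\min\big\{1,\max\{\rho^{1/3},9/L^2\}\big\},\quad\ell=\lceil np_*\rceil,\quad p=\ell/n,\quad m=h\ell.$$
Then $p_*\le p\le2p_*$, $\ m/N\in[p/3,p/2]$ and $m\ge dn^{2/3}/3$.

If $m<10^4$, then $N$ is bounded, and we use the instance of Appendix A.5. With probability at least $c$, its bias is constant within each course and has norm $\sigma$. Taking $u=\bar b$ in (3) then proves the claim. So assume $m\ge10^4$.

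In each of the first $h$ courses, $\ell$ students pass. All other students fail. Put $r=10\sqrt m\le m/10$, $J=\lceil1/p\rceil$ and $\eta=1/(10J)\in[p/20,p/10]$. Call $N(1-\xi_v)$ the *depth* of $v$. For a phase $\phi\in[0,1)$, define
$$t_\phi(s)=\mathbf 1\{s\le m+r\}+\eta\sum_{i=0}^{J-1}\mathbf 1\Big\{s\le m-r+\frac{2r(i+\phi)}J\Big\}.$$
An element of depth $s$ has bias $t_\phi(s)-\mu$, where $\mu$ is the mean of $t_\phi$ on $[0,N]$.

The function $t_\phi$ takes values in $\{0\}\cup[1,1.1]$. It is nonzero on a fraction of $[0,N]$ between $p/3$ and $0.55p$. Therefore
$$\mu\le0.61p,\qquad0.15p\le\sigma^2\le p.$$
The bias is at most $1.1\le3\sigma/\sqrt p\le L\sigma$ in absolute value, so its distribution lies in $\mathcal D_L$.

**Step 2: Finding a feasible shift.** Let $S_1<\dots<S_N$ be the sorted depths. The first $m$ belong to the passing students. Let $j=\min\{\lceil h/2\rceil,\lfloor\sqrt m\rfloor\}$. With probability at least $1/2$,
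$$m-r\le S_{m-j+1},\quad S_{m+1}\le m+r,\quad\#\{i:S_i\le m+r\}\le m+2r,\quad S_{m+1}-S_{m-j+1}\ge\frac j{10}.\tag{9}$$
Indeed, Chebyshev's inequality for the binomial counts at depths $m\pm r$ bounds the failure probability of the first three conditions by $0.03$. The difference in the last condition has the law of $S_j$. Markov's inequality for the count at depth $j/10$ gives $\mathbb P(S_j<j/10)\le0.1$.

Now draw $\phi$ uniformly and independently. Given (9), one of the $J$ small steps falls in $[S_{m-j+1},S_{m+1})$ with probability at least $\min\{1,jJ/(20r)\}$.

Suppose this happens. Then all but at most $j-1<h/2$ passing students have bias at least $\eta$ above that of every failing student. Let $U$ be the set of courses among the first $h$ that contain none of the exceptions. Then $|U|\ge h/2$, and $u=\eta\mathbf 1_U$ is a feasible shift.

**Step 3: Bounding the error.** For $i\in U$ we have $\bar b_i\ge p-\mu\ge0.39p$. Hence
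$$\|\bar b\|^2-\|\bar b-u\|^2=\frac1d\sum_{i\in U}\eta(2\bar b_i-\eta)\ge cp^2.$$
By (9), at most $2r$ failing students have $t_\phi\ne0$. So $\|\bar b\|\le1.1p+\mu+2.2r/(n\sqrt d)\le Cp$. Inequality (3) now gives $\|\widehat u^{(\lambda)}\|\ge cp$ for all $\lambda$ at once.

Averaging over $\phi$ and using $\sigma^2\le p$, some fixed phase satisfies
$$\mathbb E\inf_\lambda\|\widehat u^{(\lambda)}\|^2\ge cp^2\min\Big\{1,\frac j{p\sqrt m}\Big\}\ge c\sigma^2\min\big\{p,\sqrt{\rho/p}\big\}.$$
Since $p_*\le p\le2p_*$, both terms in the last minimum are at least $c\psi$. ∎

### A.5 Proof of Proposition 4

Let $h=\lfloor d/2\rfloor$ and $p=h/d\in[1/3,1/2]$. All students in the first $h$ courses pass, and all others fail. For $t\in\{1,2\}$, let $F$ be the law of $t(\mathrm{Bernoulli}(p)-p)$, which lies in $\mathcal D_3$. Let $x_i^*=-t(\mathbf 1\{i\le h\}-p)$.

By Stirling's formula, exactly $pN$ biases take the higher value with probability at least $c/\sqrt N$. On this event $Y=0$ under both values of $t$. The two quality vectors are at distance $\sqrt{p(1-p)}$. So on input $Y=0$, any estimator has expected loss at least $p(1-p)/4\ge\sigma^2/16$ for one of them. ∎

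### A.6 Proof of Theorem 5

The sample mean gives the upper bound. For the lower bound, we construct two priors on $(F,x^*)$ under which the laws of $Y$ are at total variation distance $o(1)$.

Define $\omega$ by $\omega^7=N^{1/2-3/(6+\epsilon)}$. Thus $\omega$ is a fixed positive power of $N$, and $N\ge n^{6+\epsilon}$ gives
$$n^3\omega^7\le\sqrt N.\tag{10}$$
Fix an integer $k$, depending only on $\epsilon$, with $\omega^{2k-3}\ge N$. Fix also $\delta\in(0,1/4)$. Constants in this proof may depend on $k$ and $\delta$, and $N$ is assumed to be large.

**Step 1: Constructing the ordering.** Let $K=\lfloor N/(n^2\omega^3)\rfloor$. Then $K=o(d)$, and $K\ge c\,\omega^4\sqrt N$ by (10).

There are $K$ probe courses, each with $n-1$ students of grade 1 and one student of grade 3. Of the other courses, $\lfloor(d-K)/2\rfloor$ give only grade 2, and the rest give only grade 4. Let $m=K(n-1)$ be the size of grade 1. Let $\theta^\circ=1/2+o(1)$ be the fraction of students in grades 1 to 3.

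**Step 2: Constructing the priors.** Put $w=\omega\sqrt n$, $r=\omega\sqrt m=o(m)$, and
$$g(z)=\frac1w\Big[A\operatorname{sech}\Big(\frac zw+\log N\Big)+2re^{z/w}\Big].$$
Here $A$ is chosen so that $\int_{-\infty}^0g=m+r$, which makes $A$ of order $m$.

We define two nondecreasing functions $T_0,T_1$ on $(0,1)$. For $\theta\le(m+r)/N$, both are given by $\int_{-\infty}^{T(\theta)}g=N\theta$. This lower tail has negligible second moment:
$$\frac1N\int_{-\infty}^0z^2g(z)\,dz\le\frac{Cmw^2\log^2N}N\le\frac{C\log^2N}\omega\to0.\tag{11}$$

Let $a=\omega/\sqrt N$. Draw $\theta_1<\dots<\theta_k$ independently, with $\theta_l$ uniform on
$$\big[\theta^\circ-(k+2-l)\omega a,\ \ \theta^\circ-(k+1-l)\omega a\big].$$
For $\theta>(m+r)/N$, set
$$T_0(\theta)=\frac\delta k\,\#\{l:\theta_l<\theta\},\qquad T_1(\theta)=T_0(\theta)+(1-\delta)\mathbf 1\{\theta>\theta^\circ-a\}.$$
Their largest values are $\Delta_0=\delta$ and $\Delta_1=1$.

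Under prior $h\in\{0,1\}$, the bias is $b_v=T_h(\xi_v)-\mu_h$, where $\mu_h=\int_0^1T_h$. By (11), uniformly in $(\theta_l)$,
$$\mu_h=\Delta_h/2+o(1),\qquad\sigma^2=\Delta_h^2/4+o(1).\tag{12}$$
The quality is $\mu_h$ for a grade-2 course and $\mu_h-\Delta_h$ for a grade-4 course. For probe $i$ it is $\mu_h+U_i$, where the $U_i$ are independent and uniform on $[0,N]$.

**Step 3: Reducing to the probes.** Condition on all entries of $\xi$ in grades 2 and 4. These have the same law under both priors. Let $\xi_-$ be the largest entry in grade 2, and $\xi_+$ the smallest in grade 4. The smallest entry in grade 2 is $\xi_{(m+1)}$.

The variable $N\xi_{(i)}$ has mean within one of $i$ and variance at most $i$. So with probability $1-o(1)$,
$$|N\xi_{(m+1)}-m|\le r/4,\qquad|\xi_--\theta^\circ+K/N|<a,\qquad|\xi_+-\theta^\circ|<a.$$
Fix entries that satisfy these bounds. Since $\omega a=o(K/N)$, all jumps of $T_0$ and $T_1$ lie in the upper half of $(\xi_-,\xi_+)$. Consequently all grade-4 ratings are zero, and the grade-2 ratings are the same fixed numbers under both priors.

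Let $\tau=T_0(\xi_{(m+1)})$. We have $\int_\tau^0g\le5r/4$, while $\int_{-w}^0g\ge2r(1-e^{-1})>5r/4$. Hence $\tau\in[-w,0]$. Let $q$ be the probability density proportional to $g$ on $(-\infty,\tau]$.

The remaining entries of $\xi$ are conditionally independent. They are uniform on $(0,\xi_{(m+1)})$ in grade 1, and on $(\xi_-,\xi_+)$ in grade 3. So probe $i$ has ratings
$$\big(U_i+X_i,\ U_i+z_{i1},\ \dots,\ U_i+z_{i,n-1}\big).$$
Here the $z_{ij}$ are i.i.d. with density $q$, and $X_i\in[0,1]$ is the value of $T_h$ at a uniform point of $(\xi_-,\xi_+)$.

Given all the variables other than $(U_i)$, the vector $(U_i+X_i)_i$ is within total variation $K/N=o(1)$ of the uniform law on $[0,N]^K$. It therefore suffices to compare the laws of the differences $(z_{ij}-X_i)_{i,j}$.

**Step 4: Matching moments.** Let $Q_s$ be the law of $(z_1-s,\dots,z_{n-1}-s)$, where the $z_j$ are i.i.d. with density $q$. The following lemma is proved in Appendix A.7.

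**Lemma 9.** *Let $\nu$ be a finitely supported signed measure on $[0,1]$, with total variation $|\nu|$, that annihilates all polynomials of degree at most $k$. Then*
$$\Big\|\int\frac{dQ_s}{dQ_0}\,d\nu(s)\Big\|_{L^2(Q_0)}^2\le C|\nu|^2\big(\omega^{-2k-2}+K^{-1/2}\big).$$

Write $s_l=l\delta/k$. Under $T_0$, every function $P$ satisfies
$$\mathbb EP(X_i)=P(0)+\sum_{l=1}^k\frac{\xi_+-\theta_l}{\xi_+-\xi_-}\big(P(s_l)-P(s_{l-1})\big).$$
Under $T_1$ there is the additional term $\frac\zeta{\xi_+-\xi_-}(P(1)-P(\delta))$, where $\zeta=\xi_+-\theta^\circ+a\in(0,2a)$.

Lagrange interpolation at $s_0,\dots,s_k$ gives numbers $c_l$, depending only on $k$ and $\delta$, such that
$$P(1)-P(\delta)=\sum_{l=1}^kc_l\big(P(s_l)-P(s_{l-1})\big)$$
for all polynomials of degree at most $k$. Thus $T_1$ with parameters $(\theta_l)$ and $T_0$ with parameters $(\theta_l-c_l\zeta)$ give $X_i$ the same first $k$ moments, provided both parameter vectors lie in the support of the prior.

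The prior is uniform on a cube of side $\omega a$, and the translation has size $O(a)$. So we can couple the two priors in such a way that their parameters are related by this translation with probability $1-O(1/\omega)$.

Fix such a pair of parameters, and let $\pi_0,\pi_1$ be the two laws of $X_i$. The measure $\nu=\pi_1-\pi_0$ satisfies the hypothesis of Lemma 9, and $|\nu|\le CaN/K=C\omega\sqrt N/K$. The differences in the $K$ probes are i.i.d. with law $P_h=\int Q_s\,d\pi_h(s)$.

Since $\pi_0(\{0\})\ge1/2$, we have $P_0\ge Q_0/2$. Lemma 9 and (10) then bound the chi-square divergence:
$$K\chi^2(P_1\,\|\,P_0)\le\frac{C\omega^2N}K\big(\omega^{-2k-2}+K^{-1/2}\big)\le Cn^2\omega^{3-2k}+\frac{Cn^3\omega^{13/2}}{\sqrt N}\to0.$$
The total variation distance between the $K$-fold products is at most $((1+\chi^2)^K-1)^{1/2}=o(1)$. Together with Step 3, this shows that the two laws of $Y$ are at distance $o(1)$.

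**Step 5: Bounding the risk.** It suffices to consider estimators with $R_\infty\le1$. Let $\|x\|_\circ^2=\frac1d\sum_ix_i^2$, with the sum restricted to courses that are not probes. By (12), $\|x^*\|_\circ=\Delta_h/2+o(1)$ under prior $h$.

Under prior 0, the triangle inequality and (12) give $\mathbb E\|\widehat x\|_\circ^2\le\delta^2+o(1)$. So $\|\widehat x\|_\circ\le\sqrt\delta$ with probability at least $1-\delta-o(1)$. By Step 4, the same holds under prior 1. There $\|x^*\|_\circ\to1/2$ and $\sigma^2\to1/4$, and hence
$$R_\infty(\widehat x,\mathcal O_{d,n})\ge(1-\delta)\big(1-2\sqrt\delta\big)^2-o(1),$$
uniformly over estimators. The ordering does not depend on $\delta$, so letting $\delta\to0$ completes the proof. ∎

### A.7 Proofs of auxiliary results

#### Proof of Lemma 1

At $\lambda=0$, the objective vanishes exactly when $x-x^*\in\mathcal K(B)$ and $B'=Y-x$. The tie-breaking rule then minimizes
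$$\|B-u\|^2=\|B-\bar b\|^2+\|\bar b-u\|^2$$
over $u\in\mathcal K(B)$. This is the stated projection. Since $0\in\mathcal K(B)$, we get $\|\widehat u^{(0)}\|^2\le\langle\bar b,\widehat u^{(0)}\rangle$.

For $0<\lambda<\infty$, completing the square and using that $\mathcal C$ is a cone gives
$$\min_{B'\in\mathcal C}\ \|A-B'\|^2+\lambda\|B'\|^2=\frac{\operatorname{dist}(A,\mathcal C)^2+\lambda\|A\|^2}{1+\lambda}.$$
This identity appears in [1] for total orderings. The distance term vanishes at $A=B-u$ when $u$ is feasible. Hence $\|\bar b-\widehat u^{(\lambda)}\|\le\|\bar b-u\|$, which also holds at $\lambda=0$ and $\lambda=\infty$. Expanding the square on the left gives (3). ∎

#### Proof of Lemma 6

We use the following form of the FKG inequality [7]. Suppose a density $f$ on $\mathbb R^N$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. Then any two coordinatewise nondecreasing, square-integrable functions have nonnegative covariance.

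The set $\mathcal C\cap[0,1]^N$ is closed under coordinatewise maxima and minima, so this applies to $\xi$. All covariances between entries of $B$ are therefore nonnegative, and
$$\sum_i\operatorname{Var}\Big(\sum_jb_{ij}\Big)\le\operatorname{Var}\Big(\sum_vb_v\Big)=N\sigma^2.$$
Dividing by $dn^2$ proves the claim. ∎

#### Proof of Lemma 7

Fix $U\subseteq[d]$. Let $D_U$ be the supremum of $\sum_v[V(z_v)-V(z_v-u_v)]$ over feasible shifts supported in $U$.

Condition on the component of $Z$ orthogonal to all shifts supported in $U$. The remaining component has density proportional to $e^{-W}$ on a space of dimension $|U|$. Here $W$ is convex, and is infinite where the ordering is violated. Translate so that $\min W=W(0)=0$. Then $D_U$ is the value of $W$ at the sampled point.

Convexity gives $W(x/2)\le W(x)/2$, so $\int e^{-W/2}\le2^{|U|}\int e^{-W}$. That is, $\mathbb Ee^{D_U/2}\le2^{|U|}$. Summing over $U$,
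$$\mathbb Ee^{D_\gamma(Z)/2}\le\sum_U2^{|U|}e^{-\gamma|U|}=(1+2e^{-\gamma})^d.$$
Jensen's inequality now gives $\mathbb ED_\gamma(Z)\le2d\log(1+2e^{-\gamma})\le4de^{-\gamma}$. ∎

#### Proof of Lemma 8

Assume $\sigma=1$.

**Step 1: Choosing anchors.** Let $2^J$ be the largest power of two not exceeding $(N+1)/3$. Call the ranks $2^j$ and $N+1-2^j$, for $0\le j\le J$, *anchors*. Two consecutive anchors $\alpha<\alpha+\beta$ bound a *block*. For such a block, put $\gamma=N+1-\alpha-\beta$ and $m=\min\{\alpha,\gamma\}$.

In every block with $m\le2$, make all ranks anchors. After this refinement, every block satisfies $m/8\le\beta\le4m$, and has either $\beta=1$ or $m\ge3$. Also $\sum1/\beta\le C$, where the sum is over blocks.

For a block, let $\ell=\xi_{(\alpha+\beta)}-\xi_{(\alpha)}$. The *relative position* of a rank $i$ in the block is $(\xi_{(i)}-\xi_{(\alpha)})/\ell$. Let $\mathcal G$ be generated by the ordering of the entries of $\xi$ and by all relative positions. Given the values at the anchors, the points inside each block are sorted independent uniforms. Hence $\mathcal G$ is independent of the values at the anchors.

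**Step 2: Defining the event.** Count the two end gaps $\xi_{(1)}$ and $1-\xi_{(N)}$ as additional lengths with $\beta=1$. Let $E$ be the event that every length $\ell$ is within a factor 4 of $\beta/(N+1)$. It is independent of $\mathcal G$.

The lengths have the law of independent $\mathrm{Gamma}(\beta)$ variables divided by their sum. The event $E$ occurs if each of these variables lies in $[\beta/2,2\beta]$. Each does so with probability at least $\max\{c,1-4/\beta\}$. Since $\sum1/\beta\le C$, we get $\mathbb P(E)\ge c$.

On $E$, every $\theta\in[\xi_{(\alpha)},\xi_{(\alpha+\beta)}]$ satisfies
$$\min\{\theta,1-\theta\}\le\frac{4(m+\beta)}{N+1}\le144\,\ell.\tag{13}$$

**Step 3: Smoothing within a block.** For $a\in[0,1]$, define $G(a)=\mathbb E\,T(\xi_{(\alpha)}+a\ell)$. We claim that if $a<a'$ are the relative positions of two ranks in the block, then
$$G(a')-G(a)\le14\sqrt N\,(a'-a).\tag{14}$$
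Let $b^*$ be the larger of $|T(\xi_{(\alpha)})|$ and $|T(\xi_{(\alpha+\beta)})|$. It bounds $|T|$ throughout the block. At least $m$ entries of $B$ have absolute value at least $b^*$, so $\mathbb E(b^*)^2\le N/m$. If $\beta=1$, then $(a,a')=(0,1)$ and (14) follows.

Otherwise $\alpha,\gamma\ge3$. We can write $\xi_{(\alpha)}=(1-\ell)X$, where $X\sim\mathrm{Beta}(\alpha,\gamma)$ is independent of $\ell\sim\mathrm{Beta}(\beta,\alpha+\gamma)$. The density $f$ of $X$ is absolutely continuous on $\mathbb R$. Given $\ell$, changing $a$ amounts to translating $X$. Moving this translation onto $f$ gives
$$G(a')-G(a)=-\int_a^{a'}\mathbb E\Big[\frac\ell{1-\ell}\,\frac{f'(X)}{f(X)}\,T(\xi_{(\alpha)}+t\ell)\Big]dt.$$
With $H=(\alpha+\gamma-1)(\alpha+\gamma-2)$, the Beta integrals give
$$\mathbb E\Big(\frac\ell{1-\ell}\Big)^2=\frac{\beta(\beta+1)}H,\qquad\mathbb E\Big(\frac{f'(X)}{f(X)}\Big)^2=H\Big(\frac1{\alpha-2}+\frac1{\gamma-2}\Big).$$
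Their product is at most $12\beta^2/m\le192m$. By independence and Cauchy–Schwarz, the expression inside the expectation has $L^1$ norm at most $\sqrt{192m}\sqrt{N/m}\le14\sqrt N$. This justifies the exchange of integrals and proves (14).

**Step 4: Summing over ranks.** Consider consecutive ranks $i$ and $i+1$, with relative positions $a<a'$ in their common block. By (13) and (14), on $E$,
$$\mathbb E\big[T(\xi_{(i+1)})-T(\xi_{(i)})\mid\mathcal G\big]=G(a')-G(a)\le14\cdot144\,\sqrt N\int_{\xi_{(i)}}^{\xi_{(i+1)}}\frac{d\theta}{\min\{\theta,1-\theta\}}.$$
The ranks of $v$ and $v'$ are $\mathcal G$-measurable. Summing over the ranks between them proves the lemma. ∎

#### Proof of Lemma 9

On $[-2w,0]$, the first term of $g$ is at most $CA/(wN)\le C/w$. So $g\le Cr/w$ there. The normalizing constant of $q$ is at least $m/2$, and therefore
$$\sup_{[\tau-1,\tau]}q\le\frac{Cr}{wm}\le\frac C{n\sqrt K}.\tag{15}$$

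For real $z$, the ratio $\varrho_s(z)=g(z+s)/g(z)$ is analytic in complex $s$, and is bounded by $C$ on $|s|\le w$. This follows from $|\cosh(x+iy)|\ge\cos(y)\cosh(x)$ for $|y|\le1$. Cauchy's estimates give $|g'/g|\le C/w$ and
$$|\varrho_s-1-sg'/g|\le C|s|^2/w^2\qquad\text{for }|s|\le w/2.$$
The mean of $g'/g$ under $q$ is $q(\tau)$. Using (15) and $w=\omega\sqrt n$, for complex $|s|\le\omega/2$ we obtain
$$\mathbb E_q|\varrho_s|^2\le1+2|s|q(\tau)+C|s|^2/w^2\le1+C/n.$$

Thus $R_s=\prod_{j=1}^{n-1}\varrho_s(z_j)$ has norm at most $C$ in $L^2(Q_0)$ on this disc. By Cauchy's formula, its Taylor coefficient of order $i$ has norm at most $C(2/\omega)^i$. The measure $\nu$ annihilates the terms with $i\le k$, so
$$\Big\|\int R_s\,d\nu(s)\Big\|_{L^2(Q_0)}\le C|\nu|\,\omega^{-k-1}.$$

For $s\in[0,1]$, the likelihood ratio is $dQ_s/dQ_0=R_s\mathbf 1\{\max_jz_j\le\tau-s\}$. By independence, the boundedness of $\varrho_s$ and (15),
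$$\Big\|R_s-\frac{dQ_s}{dQ_0}\Big\|_{L^2(Q_0)}^2\le\sum_{j=1}^{n-1}\mathbb E_{Q_0}\big[R_s^2\,\mathbf 1\{z_j>\tau-1\}\big]\le\frac C{\sqrt K}.$$
Combining the last two displays by the triangle inequality proves the lemma. ∎
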